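# Logarithms, powers and integrals of algebraic functions at the cost of Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method gives $N$ digits of the inverse of a matrix near the identity with $O(\log N)$ matrix products. We show that $O(\log N)$ operations also suffice for $\log(I+A)$ and $(I+A)^\gamma$, uniformly for $\|A\|\le r<1$ and $|\gamma|\le1$. For the logarithm and for roots this order is optimal, even if divisions are allowed. The arithmetic-geometric mean gives $O(\log^2N)$ for the logarithm. The same optimal order holds, locally and on compact intervals of analyticity, for every nonpolynomial primitive of an algebraic function. Arithmetic is exact, and constants that do not depend on the argument are precomputed.

*Keywords:* Newton's method; Chebyshev's method; Recurrence relations; Matrix logarithm; Arithmetic complexity

*AMS classification:* 65F60; 65Y20; 41A20; 14K25

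## 1. Introduction

An iterative process should be judged by the accuracy it delivers for a given amount of work. Gutiérrez and Hernández [8] close their study of third-order methods with a comparison of this kind. They apply Newton's and Chebyshev's methods to
$$X^{-1}-A=0 \tag{1}$$
and count matrix products. As further applications they mention inverses of elementary functions and $j$th roots of matrices.

For (1), each step has bounded cost. From a good starting point, an error $e^{-N}$ therefore costs $O(\log N)$ products, and the choice of method affects only the constant (see [16] for recent constants). The other applications are different. A step for $X^j=A$ needs about $\log_2j$ products, and a step for $e^X=A$ needs an exponential. We ask whether these problems are really more expensive than (1).

A *scheme* is a finite sequence of additions and multiplications that starts from a variable and from complex constants. The constants may depend on $N$, but not on the variable. The *length* of a scheme is the number of all its operations. A *product* is a multiplication in which neither factor is constant. A scheme computes a polynomial, and divisions are excluded unless we say otherwise.

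Two approaches to the logarithm are classical. The first evaluates a Taylor or Padé approximant, which takes $O(\sqrt N)$ products [15]. The second uses the arithmetic-geometric mean [2, 13], also available for matrices [3]. It takes $O(\log N)$ successive square roots, each requiring $O(\log N)$ Newton steps. This gives $O(\log^2N)$ operations for the logarithm and, after inversion by Newton's method, $O(\log^3N)$ for the exponential. The known lower bounds have order $\log N$. Borwein and Borwein [1] survey these questions, and we know of no later improvement of these upper bounds.

In this paper we close the gap for the logarithm: its cost has the exact order $\log N$. The same upper bound holds for all powers $|\gamma|\le1$, so the cost of a $j$th root is bounded independently of $j$. We then extend the result to every primitive of an algebraic function. For the exponential we obtain $O(\log^2N/\log\log N)$, and its exact order remains open.

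The construction runs a scaled Newton iteration for $y^2=1$ with numerator and denominator kept apart. Their sum turns out to be extremely close to the exponential of a quadratic in $\log x$. A quotient of two such sums gives a power of $x$, and a logarithmic derivative gives $\log x$. No square root of a variable quantity occurs.

The ingredients are old. The link between scaled Newton iterations and elliptic functions underlies the Zolotarev methods for the sign function [11], whose extensions to a fixed $j$th root are studied in [6, 7]. Rational approximation of powers with geometrically spaced zeros or poles appears in [12, 14]. Duplication formulas are used, with square roots, to compute elliptic logarithms and theta functions in [4, 10]. Our contribution is the operation count.

## 2. Recurrence relations

For $h>0$ and $u\in\mathbb C$, let
$$P_h(u)=\sum_{n\text{ even}}e^{nu-n^2h/2},\qquad Q_h(u)=\sum_{n\text{ odd}}e^{nu-n^2h/2},$$
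where $n$ runs over $\mathbb Z$. These series satisfy Landen's identities
$$P_h(u)^2+Q_h(u)^2=P_{h/2}(0)P_{h/2}(u),\qquad 2P_h(u)Q_h(u)=Q_{h/2}(0)Q_{h/2}(u). \tag{2}$$
Indeed, in the double sums over $(n,m)$ put $s=n+m$ and $d=n-m$, so that $n^2+m^2=(s^2+d^2)/2$. The pair $(s,d)$ runs over all even pairs in the first identity and over all odd pairs in the second.

Fix $h>0$ and an integer $k\ge0$. Put $H=2^kh$ and $h_j=2^{-j}H$. Define polynomials in $x$ by $p_0=1$, $q_0=x$ and
$$p_j=\frac{p_{j-1}^2+q_{j-1}^2}{P_{h_j}(0)},\qquad q_j=\frac{2p_{j-1}q_{j-1}}{Q_{h_j}(0)},\qquad 1\le j\le k, \tag{3}$$
and set
$$G=p_k+q_k.$$
The denominators in (3) are positive constants. Up to a constant factor, the ratio $y=p_j/q_j$ is updated by Newton's rule $y\mapsto(y+1/y)/2$.

With $x=e^u$, we compare these polynomials with the Laurent series
$$\hat p_j(x)=P_{h_j}(u+H/2),\qquad \hat q_j(x)=Q_{h_j}(u+H/2).$$
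Let $L\ge0$ and suppose $\rho=e^{2L-H}\le1/2$. We claim the following.

(I) The series $\hat p_j-p_j$ and $\hat q_j-q_j$ have nonnegative coefficients.

(II) If $t>0$ and $|\log t|\le L$, then $\hat p_j(t)\le(1+4\rho)^{2^j}p_j(t)$ and $\hat q_j(t)\le(1+4\rho)^{2^j}q_j(t)$.

(III) $G(x)$ is computed with $2k$ products, and $xG'(x)$ with $2k$ more. The total length is $O(k+1)$.

For $j=0$ we have
$$\hat p_0(x)=\sum_{s\in\mathbb Z}x^{2s}e^{-s(2s-1)H},\qquad \hat q_0(x)=x\sum_{s\in\mathbb Z}x^{2s}e^{-s(2s+1)H}.$$
The terms with $s=0$ are $p_0$ and $q_0$, which gives (I). Since $s(2s\pm1)\ge|s|$, each of the two sums at $x=t$ is at most $1+2\rho/(1-\rho)\le1+4\rho$, which gives (II).

By (2), the pairs $(\hat p_j,\hat q_j)$ also satisfy (3). This recurrence is homogeneous of degree two and has positive coefficients, so (I) and (II) follow by induction.

For (III), note that $p_j$ and $q_j$ are linear combinations of the two squares $(p_{j-1}\pm q_{j-1})^2$. Applying $x\,d/dx$ to the recurrence adds one product for each square.

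## 3. Convergence study

We first compare $G$ with the function
$$W(u)=\sqrt{2\pi/h}\,\exp\frac{(u+H/2)^2}{2h}.$$

**Lemma 3.1.** *Let $L\ge0$, $0\le\beta<\pi$, and*
$$\delta=3e^{-2\pi(\pi-\beta)/h}+2^{k+3}e^{2L+\beta^2/(2h)-H}.$$
*If $\delta\le1/4$, then*
$$\left|\frac{G(e^u)}{W(u)}-1\right|\le\delta\qquad\text{for }|\operatorname{Re}u|\le L,\quad|\operatorname{Im}u|\le\beta.$$

**Proof.** Put $\sigma=e^{-2\pi(\pi-\beta)/h}$ and $\hat G=\hat p_k+\hat q_k$. The hypothesis implies $\sigma\le1/12$ and $\rho\le1/2$. Completing the square and applying Poisson's summation formula, we get
$$\hat G(e^u)=W(u)\sum_{m\in\mathbb Z}\exp\frac{-2\pi^2m^2+2\pi im(u+H/2)}{h}.$$
The $m$th term of the sum has modulus at most $\sigma^{|m|}$. Hence $|\hat G(e^u)/W(u)-1|\le3\sigma$.

Let $t=e^{\operatorname{Re}u}$. By (I), (II) and the estimate just obtained,
$$|\hat G(e^u)-G(e^u)|\le\hat G(t)-G(t)\le2^{k+2}\rho\,\hat G(t)\le2^{k+3}\rho\,W(\operatorname{Re}u).$$
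It remains to observe that $W(\operatorname{Re}u)\le e^{\beta^2/(2h)}|W(u)|$. □

From now on, logarithms and powers of numbers off the negative real axis take their principal values.

**Lemma 3.2.** *Let $0\le\beta_0<\pi$, $L_0\ge0$ and $N\ge3$. Put $b=(\pi-\beta_0)/2$ and $h=b/N$. There is $k\le\log_2\bigl(N(N+L_0)\bigr)+C(\beta_0)$ such that*
$$\left|x^{-\gamma}\,e^{-\gamma H/2-\gamma^2h/2}\,\frac{G(e^{\gamma h}x)}{G(x)}-1\right|\le e^{-N}, \tag{4}$$
$$\left|h\,\frac{xG'(x)}{G(x)}-\frac H2-\log x\right|\le e^{-N} \tag{5}$$
*whenever $\bigl|\log|x|\bigr|\le L_0$, $|\arg x|\le\beta_0$ and $|\gamma|\le1$.*

**Proof.** Take $L=L_0+b$ and $\beta=\beta_0+b$. Let $k$ be the least integer with
$$H\ge4L+26/h+4N.$$
This $k$ satisfies the stated bound. From $He^{-H/2}\le1$ we get
$$2^{k+3}e^{-H}\le(8/h)e^{-H/2}\le e^{8/h-H/2}.$$
Since $\beta^2/2<5$, Lemma 3.1 applies with
$$\delta\le3e^{-2\pi N}+e^{-2N}\le e^{-N}/3.$$

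Write $u=\log x$ and $G(e^u)=W(u)(1+\varepsilon(u))$. Then $|\varepsilon|\le\delta$ on the disc of radius $h$ about $u$. We have
$$W(u+\gamma h)/W(u)=\exp(\gamma u+\gamma H/2+\gamma^2h/2),$$
so the left side of (4) is at most $2\delta/(1-\delta)\le e^{-N}$.

Moreover, $hW'(u)/W(u)=u+H/2$. The left side of (5) therefore equals $|h\varepsilon'(u)/(1+\varepsilon(u))|$, which is at most $\delta/(1-\delta)$ by Cauchy's estimate. □

The division by $G$ cannot be removed directly by Newton's method, because $G$ varies over an exponentially large range. The next lemma supplies a starting value.

**Lemma 3.3.** *Let $0<r<R$ and $B\ge3$. Let $\Phi$ be holomorphic with $|\Phi|\le B$ for $|z|<R$. There are a polynomial $v$ and a power of two $M\le80B^2$ such that $v$ and $V=v^M$ have a scheme of length at most $C(r,R)\log B$, and*
$$|v-1|\le\tfrac14,\qquad|e^\Phi V-1|\le\tfrac14,\qquad\Phi=\log(e^\Phi V)-M\log v \tag{6}$$
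*for $|z|\le r$. If $E=e^\Phi$ has already been computed, then $O(\log N)$ further operations give $1/E$ on this disc with relative error at most $e^{-N}$.*

**Proof.** A Taylor polynomial $\psi$ of degree $O(\log B)$ satisfies $|\Phi-\psi|\le1/10$ for $|z|\le r$. Let $M$ be the least power of two with $M\ge40B^2$, and put $v=1-\psi/M$. Horner's rule and repeated squaring give the bound on the length.

Since $|\psi|\le2B$, we have $|v-1|\le1/4$ and
$$|\psi+M\log v|\le|\psi|^2/M\le1/10.$$
Thus $|\Phi+M\log v|\le1/5$, and (6) follows.

Finally, Newton's iteration $X_{n+1}=X_n(2-EX_n)$ with $X_0=V$ satisfies $1-EX_n=(1-EV)^{2^n}$. □

The lower bounds come from the usual degree argument [1, 13]. We include the proofs.

**Lemma 3.4.** *Let $f=\sum c_nz^n$ be holomorphic near $|z|\le r$, where $0<r<1$. Suppose that $f$ is approximated on this disc within $e^{-N}$.*

(a) *If $f$ is not a polynomial and satisfies a nontrivial linear differential equation with polynomial coefficients, a scheme needs at least $(1-o(1))\log_2N$ products.*

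(b) *If $f=\log(1+z)$, or $f=(1+z)^\gamma$ with real $0<|\gamma|<1$, a scheme with divisions needs at least $\log_2N-C(f,r)$ products and divisions.*

**Proof.** By induction, after $m$ products and divisions all computed quantities can be written over a common denominator, with numerators and denominator of degree at most $d=2^m$.

(a) Here the result is a polynomial, so Cauchy's estimate gives $|c_n|r^n\le e^{-N}$ for $n>d$. In particular, $d\to\infty$ with $N$.

The differential equation yields a recurrence $\sum_{l=0}^s\pi_l(n)c_{n+l}=0$ for large $n$, where the $\pi_l$ are polynomials and $\pi_0\ne0$. Since $f$ is not a polynomial, $s\ge1$. Thus $\mu_n=\max_{0\le l<s}|c_{n+l}|$ satisfies $\mu_n\le n^C\mu_{n+1}$ for large $n$. Starting from a nonzero coefficient of large index, we obtain $\mu_{d+1}\ge c\,(d!)^{-C}$ with $c>0$. Hence $N=O(d\log d)$.

(b) Let $\gamma=0$ stand for the logarithm. There is a constant $K\ne0$ such that
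$$c_n=K(-1)^n\int_0^1t^{n-1}\,d\mu(t)\quad(n\ge1),\qquad d\mu=t^{-\gamma}(1-t)^\gamma\,dt.$$
Write the approximation as $U/D$, where $D=\sum_{j\le d}a_jz^j$ and $\max|a_j|=1$. Then $|Df-U|\le(d+1)e^{-N}$ on the disc.

Put $T(t)=\sum(-1)^ja_jt^{d-j}$. The coefficient of $z^{d+1+l}$ in $Df-U$ is $\pm K\int t^lT\,d\mu$. Estimate it by Cauchy's inequality for $0\le l\le d$, and combine these estimates using the coefficients of $\overline T$. This gives
$$\int_0^1|T|^2\,d\mu\le|K|^{-1}(d+1)^2r^{-2d-1}e^{-N}.$$
The left side is at least $e^{-Cd}$. Indeed, $T$ has a coefficient of modulus one, the density of $\mu$ is bounded below on $[1/4,3/4]$, and the coefficients of the orthonormal Legendre polynomials of that interval grow at most geometrically with the degree. Hence $N=O(d)$. □

These lemmas determine the cost of logarithms and roots.

**Main Theorem 3.5.** *Let $N\ge3$ and $0<r<1$, and let $\gamma\in\mathbb C$ with $|\gamma|\le1$. Let $f(z)$ be $\log(1+z)$ or $(1+z)^\gamma$.*

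(i) *There is a scheme of length at most $C(r)\log N$ whose polynomial $p$ satisfies*
$$\|p(A)-f(A)\|\le e^{-N}$$
*for every element $A$ of a complex unital Banach algebra with $\|A\|\le r$.*

(ii) *Let $L_0\ge0$ and $0\le\beta_0<\pi$. On the region $\bigl|\log|x|\bigr|\le L_0$, $|\arg x|\le\beta_0$, one division and at most*
$$4\log_2\bigl(N(N+L_0)\bigr)+C(\beta_0)$$
*products give $\log x$ with absolute error at most $e^{-N}$. The same count gives $x^\gamma$ with relative error at most $e^{-N}$.*

(iii) *For the logarithm, and for each real $\gamma$ with $0<|\gamma|<1$, the order $\log N$ in* (i) *is optimal. This remains true for scalars, with divisions allowed and linear operations free.*

**Proof.** Part (ii) follows from Lemma 3.2 and (III). Part (iii) is Lemma 3.4(b).

For (i), fix $r<r_1<R<1$ depending only on $r$. Apply Lemma 3.2 with $\beta_0=\pi/2$ and $L_0=-\log(1-R)$, so that its region contains the disc $|x-1|\le R$. Here $H=O(N)$ and $1/h=O(N)$.

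By Lemma 3.1, we can write $G(1+z)=e^{\Phi(z)}$ for $|z|<R$, with $\Phi$ holomorphic and $|\Phi|=O(N^3)$. Lemma 3.3 gives $1/G(1+z)$ on $|z|\le r_1$ with relative error at most $e^{-2N}$, in $O(\log N)$ operations.

Use this value in (4) and (5). The two quotients there, with their constant factors, are $O(N)$ in modulus. We obtain a polynomial $p$ with a scheme of length $O(\log N)$ and $|p-f|\le Ce^{-N}$ on $|z|\le r_1$. Cauchy's estimates for the coefficients of $p-f$ give
$$\|p(A)-f(A)\|\le\frac{Ce^{-N}}{1-r/r_1}.$$
All these constants depend only on $r$. Increasing $N$ by a constant finishes the proof. □

The exponential can now be computed by solving $\log y=z$. Here methods of increasing order improve the asymptotic bound that Newton's method gives.

**Corollary 3.6.** *On any fixed disc, $e^z$ is approximated within $e^{-N}$ by a scheme of length $O(\log^2N/\log\log N)$ as $N\to\infty$.*

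**Proof.** A fixed number of squarings reduces the problem to $|z|\le1/8$. Let $\eta=e^{-N}\le1/16$, and let $\ell(y)$ approximate $\log y$ within $\eta$ for $|y-1|\le1/2$, as in Theorem 3.5. For an integer $p\ge3$ define
$$y_0=1,\qquad y_{n+1}=y_nT\bigl(z-\ell(y_n)\bigr),\qquad T(t)=\sum_{j=0}^{p-1}\frac{t^j}{j!}.$$
For $p=3$ and an exact logarithm, this is Chebyshev's method.

Write $y_n=e^{z-\delta_n}$, with $\delta_0=z$, and put $d_n=|\delta_n|+\eta$. Suppose $d_n\le1/4$, which holds for $n=0$. Then $|y_n-1|\le e^{3/8}-1<1/2$, so $t=z-\ell(y_n)$ satisfies $|t-\delta_n|\le\eta$ and $|t|\le d_n$. Since
$$|T(t)e^{-t}-1|\le e^{2|t|}|t|^p/p!\le|t|^p/2,$$
we can choose $\delta_{n+1}$ so that $d_{n+1}\le2\eta+d_n^p$. By induction,
$$d_n\le\max\{4\eta,\,2^{-1-p^n}\}.$$
Take $p=\lceil\log N\rceil$. Then $O(\log N/\log\log N)$ steps, each of length $O(\log N)$, give an error $O(e^{-N})$. □

Two examples show the size of the constants in the version with one division.

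**Example 1.** Let $10^{-16}\le x\le10^{16}$ and $-1\le\gamma\le1$. In Lemma 3.1 take $h=1/2$, $k=8$, $L=38$ and $\beta=0$. Then
$$\delta=3e^{-4\pi^2}+2^{11}e^{-52}<2.2\cdot10^{-17}.$$
The formula in (4) gives $x^\gamma$ with relative error at most $2\delta/(1-\delta)<5\cdot10^{-17}$, using 32 products and one division. In exact arithmetic, this applies to every $j$th root of a Hermitian matrix with spectrum in that interval.

**Example 2.** On the same interval take $h=2^{-17}$ and $k=39$. Now
$$\delta=3e^{-2^{18}\pi^2}+2^{42}e^{76-2^{22}}.$$
Thus 156 products and one division give $x^\gamma$ with relative error below $10^{-1\,000\,000}$.

## 4. Integrals of algebraic functions

Call a function holomorphic near $0$ *fast* if, on some fixed disc about $0$, it is approximated within $e^{-N}$ by schemes of length $O(\log N)$. Sums and products of fast functions are fast. By Theorem 3.5, so is any branch of $\log f$ when $f$ is fast and $f(0)\ne0$. Constants in this section may depend on the function.

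The first lemma is the familiar application of Newton's method to algebraic functions (compare [9]), in the inverse-free form of Ulm [17].

**Lemma 4.1.** *A branch $f$ of an algebraic function that is holomorphic at $0$ is fast.*

**Proof.** Let $\Pi(z,y)$ be its irreducible polynomial, and let $s$ be the order of vanishing of $\Pi_y(z,f(z))$ at $0$. Write $f=T+z^{s+1}f_1$, where $T$ is the Taylor polynomial of degree $s$. Expanding $\Pi$ about $f$ shows that
$$\Psi(z,y)=z^{-2s-1}\,\Pi(z,T(z)+z^{s+1}y)$$
is a polynomial with $\Psi(z,f_1(z))=0$ and $\Psi_y(0,f_1(0))\ne0$.

Start from $y_0=f_1(0)$ and $v_0=1/\Psi_y(0,y_0)$, and iterate
$$y_{n+1}=y_n-v_n\Psi(z,y_n),\qquad v_{n+1}=v_n\bigl(2-v_n\Psi_y(z,y_{n+1})\bigr).$$
Put $\epsilon_n=|y_n-f_1|+|1-v_n\Psi_y(z,y_n)|$. For small $z$ and $\epsilon_n$, Taylor's formula gives $\epsilon_{n+1}\le C\epsilon_n^2$. Since $\epsilon_0=O(|z|)$, convergence is uniformly quadratic on a small disc. □

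We next need the analogue of (3) in several variables. For the standard facts on Riemann surfaces used below, see [5].

Let $S$ be a compact Riemann surface of genus $g\ge1$. Let $z$ be a meromorphic function on $S$ with a simple zero at a point $O$, and use it as a local coordinate there. Choose a canonical homology basis $A_\nu,B_\nu$. Let $w(z)\in\mathbb C^g$ be the vector of integrals from $O$ of the normalized holomorphic differentials. Its $A$-periods form the identity matrix, and its $B$-periods form a symmetric matrix $\tau$ with positive definite imaginary part.

For $a,b\in\{0,1\}^g$ and $\zeta\in\mathbb C^g$, put
$$\Theta_a(\zeta,\tau)=\sum_{n\in a+2\mathbb Z^g}e^{\pi i\,n\cdot\tau n+2\pi i\,n\cdot\zeta},\qquad\theta_b=\sum_a(-1)^{a\cdot b}\Theta_a.$$
The substitution $(n,m)=(s+d,s-d)$ in the double sums gives
$$\sum_a(-1)^{a\cdot b}\Theta_a(\zeta,\tau)^2=\theta_b(0,2\tau)\,\theta_b(2\zeta,2\tau). \tag{7}$$
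Since $\theta_b(0,K\tau)\to1$ as $K\to\infty$, we can fix a positive integer $K$ with $|\theta_b(0,2^jK\tau)|\ge1/2$ for all $b$ and all $j\ge0$. Define
$$\vartheta(\zeta)=\theta_0(K\zeta,K\tau),\qquad Z_{j,a}(\zeta)=\frac{\Theta_a(2^jK\zeta,2^jK\tau)}{\vartheta(\zeta)^{2^j}}.$$
By (7) and the inversion formula $\Theta_a=2^{-g}\sum_b(-1)^{a\cdot b}\theta_b$,
$$Z_{j+1,a}=\sum_{a'}c_{j,a,a'}Z_{j,a'}^2,\qquad|c_{j,a,a'}|\le2, \tag{8}$$
with constant coefficients. Shifting the summation index shows that, for $m,m'\in\mathbb Z^g$,
$$\vartheta(\zeta+m'+\tau m)=e^{-\pi iK\,m\cdot\tau m-2\pi iK\,m\cdot\zeta}\,\vartheta(\zeta). \tag{9}$$
It also shows that these translations permute the functions $Z_{0,a}$. We write $\partial_\nu=\partial/\partial\zeta_\nu$.

**Lemma 4.2.** *The coordinates of $w(z)$ are fast. For almost every $\xi\in\mathbb C^g$, we have $\vartheta(\xi)\ne0$, and the functions $\log\vartheta(\xi+w(z))$ and $(\partial_\nu\log\vartheta)(\xi+w(z))$ are fast.*

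**Proof.** Put $\lambda_n(\zeta)=\pi i\,n\cdot\tau n+2\pi i\,n\cdot\zeta$. Exclude the zeros of $\vartheta$ and countably many real hyperplanes. For the remaining $\xi$, the number $\operatorname{Re}\lambda_n(\xi)$ has a unique maximizer $n_a$ in each class $a+2\mathbb Z^g$. Near $\xi$, all other $n$ in that class satisfy $\operatorname{Re}(\lambda_n-\lambda_{n_a})\le-c(1+|n|^2)$ for some $c>0$.

Let $\varphi_a=K\lambda_{n_a}-\log\vartheta$, with any local branch of the logarithm. On a fixed neighbourhood of $\xi$, for large $j$,
$$Z_{j,a}=\exp\bigl(2^j\varphi_a+O(e^{-c2^j})\bigr),\qquad\frac{\partial_\nu Z_{j,a}}{Z_{j,a}}=2^j\partial_\nu\varphi_a+O(e^{-c2^j}). \tag{10}$$
The error terms are holomorphic, and the second formula follows from the first by Cauchy's estimate.

Now put $\zeta=\xi+w(z)$. The functions $Z_{0,a}$ and $\partial_\nu Z_{0,a}$ continue meromorphically along every path on $S$, with finitely many branches. Hence they are algebraic in $z$. They are holomorphic at $0$, so they are fast by Lemma 4.1.

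Approximate them within $\eta\le1$, and perform $j$ steps of (8) and of its derivatives with respect to the $\zeta_\nu$. Each step is a quadratic map with bounded coefficients. At step $l$, the exact values, the perturbed values and the Lipschitz constant between them are therefore at most $e^{C2^l}$. The final error is at most $\eta e^{C_12^j}$, whereas $|Z_{j,a}|\ge e^{-C_22^j}$ by (10).

Choose $\eta=e^{-C_32^j}$ with $C_3$ large. We obtain schemes of length $O(j)$ for polynomials $E,E_\nu$ that satisfy (10) in place of $Z_{j,a},\partial_\nu Z_{j,a}$, on a fixed disc in $z$. In particular, $E=e^\Phi$ with
$$\Phi=2^j\varphi_a+O(e^{-c2^j}).$$

Apply Lemma 3.3 with $B=O(2^j)$ on a smaller fixed disc. It gives $1/E$, and Theorem 3.5 gives the two logarithms in (6). Thus $O(j)$ more operations give $\Phi$ and $E_\nu/E$ within $e^{-2^j}$. Dividing by the constant $2^j$, we conclude that $\varphi_a$ and $\partial_\nu\varphi_a$, evaluated at $\xi+w(z)$, are fast.

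Finally, $\varphi_a-\varphi_0$ equals $2\pi iK(n_a-n_0)\cdot w(z)$ plus a constant. As $a$ runs over the unit vectors, the vectors $n_a-n_0$ form an integer matrix congruent to the identity modulo 2. This matrix is invertible, so the coordinates of $w(z)$ are fast. The other assertions follow from $\log\vartheta=K\lambda_{n_0}-\varphi_0$. □

**Theorem 4.3.** *Let $f$ be a branch of an algebraic function, and let $F$ be a primitive of $f$.*

(i) *If $f$ is holomorphic at $0$, then $F$ is fast.*

(ii) *If $f$ is holomorphic near a nondegenerate compact real interval $J$, then $F$ is approximated on $J$ within $e^{-N}$ by schemes of length $O(\log N)$.*

*In both cases at least $(1-o(1))\log_2N$ products are necessary, unless $F$ is a polynomial.*

**Proof.** (i) Let $S$ be the Riemann surface of $f$, let $O$ be the point corresponding to the given branch at $0$, and put $\omega=f\,dz$.

If $S$ has genus zero, choose a global coordinate $t$ vanishing at $O$. By partial fractions, $F$ is a rational function of $t$, regular at $0$, plus a linear combination of terms $\log(1-t/\alpha)$. Lemma 4.1 and Theorem 3.5 show that it is fast.

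Suppose $g\ge1$. Since the residues of $\omega$ sum to zero, we can write $\omega=\omega_0+\sum_lc_l\omega_l$. Here $\omega_0$ has no residues. Each $\omega_l$ has zero $A$-periods and just two poles, both simple, with residues $1$ and $-1$, located at poles of $\omega$. All these differentials are holomorphic at $O$.

Choose $\xi$ as in Lemma 4.2. By (9), the functions $(\partial_\nu\log\vartheta)(\xi+w)$ have zero $A$-periods, and their $B$-periods form the matrix $-2\pi iKI$. Together with the coordinates of $w$, they realize every system of $2g$ periods. Subtracting a suitable linear combination of them from $\int\omega_0$ leaves a meromorphic function on $S$ that is holomorphic at $O$. By Lemmas 4.1 and 4.2, $\int\omega_0$ is fast.

The function $\exp\int\omega_l$ is meromorphic on the universal cover of $S$. It is unchanged along each $A_\nu$ and is multiplied by a nonzero constant along each $B_\nu$. Write these constants as $e^{-2\pi iKd_\nu}$, and put $d=(d_\nu)$. Choose $\xi$ so that Lemma 4.2 applies to both $\xi$ and $\xi+d$. By (9), the quotient $\vartheta(\xi+d+w)/\vartheta(\xi+w)$ has the same multipliers. Hence, with suitable branches near $O$,
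$$\int\omega_l=\log\vartheta(\xi+d+w)-\log\vartheta(\xi+w)+\log\chi,$$
where $\chi$ is meromorphic on $S$ and is finite and nonzero at $O$. All three terms are fast.

(ii) By (i) and compactness, there are a fixed partition $t_0<\dots<t_s$ of $J$ and a number $\lambda>0$ with the following property. On each interval $J_l=[t_{l-1}-\lambda,t_l+\lambda]$, a polynomial $F_l$ with a scheme of length $O(\log N)$ approximates $F$ within $e^{-N}$. Its degree is $N^{O(1)}$. Bernstein's growth inequality therefore gives $|F_l-F|\le\exp(N^C)$ on $J$, for some $C\ge1$.

For $0<l<s$, start from $1/2+(z-t_l)/(2|J|)$ and apply the map $y\mapsto3y^2-2y^3$ repeatedly. This map preserves $[0,1]$. Its iterates converge quadratically to $0$ on $[0,1/2)$ and to $1$ on $(1/2,1]$. After $O(\log N)$ steps we obtain a polynomial $\sigma_l$ within $\exp(-2N^C)$ of the unit step at $t_l$, for $z\in J$ with $|z-t_l|\ge\lambda$.

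Put $\sigma_0=1$ and $\sigma_s=0$. On $J$, the weights $\sigma_{l-1}-\sigma_l$ sum to one and have modulus at most one. Outside $J_l$, the $l$th weight has modulus at most $2\exp(-2N^C)$. Hence $\sum_l(\sigma_{l-1}-\sigma_l)F_l$ approximates $F$ within $O(e^{-N})$.

For the lower bound, recall that algebraic functions and their primitives satisfy linear differential equations with polynomial coefficients. Lemma 3.4(a) then settles case (i). In case (ii), let the approximation have degree $d$. Bernstein's inequality and the two-constants theorem bound its error by $e^{-cN+C(d+1)}$ on a fixed small disc about the midpoint of $J$. The proof of Lemma 3.4(a) again gives $N=O(d\log d)$. □

**Example 3.** Theorem 4.3 applies to $\arctan z$ and $\arcsin z$. It also applies to the incomplete elliptic integrals of all three kinds with fixed parameters, and to hyperelliptic integrals such as $\int_0^z(1-t^5)^{-1/2}dt$. Near $0$, each has cost of exact order $\log N$, the same as $1/(1+z)$.

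## 5. Final remarks

The results count exact arithmetic operations. The constants in (3) and in Lemma 3.3 must be prepared for each accuracy, but they do not depend on the matrix or on its order. We claim no improvement in bit complexity over [2]. Nor do we claim numerical stability: the matrix $G(A)$ can be very ill conditioned, and an implementation would have to take this into account.

For the logarithm on a fixed disc $|x-1|\le r<1$, Theorem 3.5 and Lemma 3.4 place the least number of products and divisions between $\log_2N-O(1)$ and $8\log_2N+O(1)$. We have not determined the best constant.

For the exponential, Lemma 3.4(a) and Corollary 3.6 leave the cost between the orders $\log N$ and $\log^2N/\log\log N$. We do not know whether $e^z$ is fast.
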